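# On the Capacity Region of a Three-User Entanglement Switch with Large Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum switch that stores up to $B$ qubits per link and serves three users with Bell pairs and GHZ states. The links are identical Poisson sources, measurements always succeed, and there is no decoherence. We determine the capacity region, over all non-anticipating policies built from Bell measurements, GHZ measurements and discards, to within $O(B^{-2}\log B)$. At scale $1/B$, the boundary near the all-GHZ corner converges to a strictly convex curve. We give this curve explicitly through a family of holomorphic maps from a hexagon onto a triangle. It follows that the maximum GHZ rate falls short of the link rate by a fraction asymptotic to $\kappa/(3B)$, where $\kappa\approx2.328$. The largest gain over time division multiplexing (TDM) is asymptotic to $\kappa/(2B)$ times the link rate. For every $B$, we also prove that a threshold policy is exactly optimal when a Bell pair is worth at most half a GHZ state. With four or more users, the gain over TDM is exponentially small in $B$.

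## 1 Introduction

A quantum switch shares link-level Bell pairs with $k$ users. A Bell-state measurement (BSM) on qubits from two links entangles two users, and a GHZ measurement on qubits from three links entangles three. The two services compete for the same qubits and memories.

Vardoyan, Nain, Guha and Towsley [1] studied the resulting trade-off between the bipartite rate $C_2$ and the tripartite rate $C_3$ for a family of randomized policies. With per-link buffer size $B=1$, the upper boundary of their region consists of two line segments. For $B=2$ their results are mainly numerical. Their asymptotic results concern a growing number of users.

We ask what shape the region takes when the *memory* grows. If each link has rate $\mu$, counting qubits gives $2C_2+3C_3\le k\mu$. For $k\ge4$, even TDM comes exponentially close to this bound. For $k=3$, every GHZ state needs every link, so the differences between the queues have no drift to restore them. The switch must then correct imbalances, either by discarding qubits or by spending them on Bell pairs.

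We find the best way to do so in the ideal model of Section 3. Our main result (Claim 4) is that, for three users, the boundary of the capacity region over all policies is

$$
C_3=\mu-\frac23C_2-\frac{\mu}{3B}\,\Lambda\!\left(\frac{BC_2}{\mu}\right)+O\!\left(\frac{\mu\log B}{B^2}\right),
$$

uniformly in $C_2$. The function $\Lambda$ is explicit. It is strictly convex on an interval $[0,\kappa]$ and vanishes afterwards, so the two-segment shape of [1] does not persist. The curved part is traced by policies that respond to an overflow with a BSM exactly when the second-longest queue reaches a threshold.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves an exact optimality result for threshold policies, and Section 5 derives the limit shape. Section 6 treats $k\ge4$, and Section 7 concludes.

## 2 Background and Related Work

A switch that performs only BSMs is analyzed in [2] for arbitrary buffer sizes. In [3], a switch with infinite memory that serves $n$-partite states is shown to be stable if and only if $k>n$. Three users requesting GHZ states are therefore a critical case. Mathieu [4] characterizes stabilizability for general hypergraph matching. He also shows that approaching a degenerate rate vector to within $\epsilon$ requires mean queues of order at least $1/\epsilon$. This points to the scale $1/B$, but does not give the constant or the trade-off curve.

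A three-user switch that serves only GHZ states is an assembly-like queue [5] with instantaneous assembly. Bounds and approximations for finite-buffer assembly queues appear in [6]. We are not aware of an earlier determination of the large-buffer loss constant for three balanced input streams.

Conformal mapping is an established tool for planar reflected Brownian motion. Harrison, Landau and Shepp [7] used it to find stationary distributions, and Trefethen and Williams [8] used it for oblique derivative problems on polygons. Schwerer and Van Mieghem [9] built on [7] to approximate the throughput of balanced three-station closed networks. We borrow from [8] the idea that piecewise constant oblique boundary conditions force a complex derivative to map onto a polygon.

In those works the reflection directions are given. Here the controller chooses them, and we need a bound that holds for every policy of the discrete system. Our proof works directly with the queues and does not use a diffusion limit theorem.

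Section 4 uses the standard technique of propagating submodularity through a dynamic program [10]. The functions involved are L-convex in the sense of Murota [11].

## 3 System Description and Assumptions

Each of $k\ge3$ links generates entanglement according to an independent Poisson process of rate $\mu$. The state $x$ lists the number of qubits stored for each link, and the switch starts empty. Stored qubits do not decohere. The switch has three operations, all instantaneous and always successful:

- a *discard* removes one qubit;
- a *BSM* removes one qubit from each of two links;
- a *GHZ measurement* removes one qubit from each of three links.

As in [1], when a qubit arrives at a full buffer, the switch may measure before deciding what to drop. A coordinate may thus equal $B+1$ momentarily, which we call an *overflow*. The state must return to $\{0,\dots,B\}^k$ at the same instant.

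A *policy* is any non-anticipating rule for applying operations. It may be randomized, may depend on the history, and may postpone measurements. We consider policies for which the long-run expected rates $C_1,C_2,C_3$ of the three operations exist. Then

$$
C_1+2C_2+3C_3=k\mu. \tag{1}
$$

The *capacity region* $\mathcal R_B$ is the closure of the set of resulting pairs $(C_3,C_2)$. It is convex, because the switch may choose a policy at random. It is closed under decreasing either coordinate within $[0,\infty)^2$, because measurements may be replaced by discards.

Let $C_2^*$ and $C_3^*$ be the largest bipartite and tripartite rates. TDM achieves the segment from $(C_3^*,0)$ to $(0,C_2^*)$. We measure the gain over TDM by

$$
G_B=\max_{(C_3,C_2)\in\mathcal R_B}\Big[C_2-C_2^*\big(1-C_3/C_3^*\big)\Big].
$$

Our proofs rest on one balance identity. Let $e_i$ be the unit vectors, and for a function $f$ of the state put $\mathcal Af(x)=\sum_i[f(x+e_i)-f(x)]$. Let $D_f(t)$ be the net amount by which operations have lowered $f$ up to time $t$. Since the state space is finite,

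$$
\mathbb E D_f(t)=\mu\,\mathbb E\int_0^t\mathcal Af(X_u)\,du+O(1)\qquad(t\to\infty). \tag{2}
$$

We also use the policy $\pi_{\rm Bell}$ of [2], which performs a BSM as soon as two links are nonempty and discards only at overflow. Its number of stored qubits is a birth-death chain. The birth rate is $\mu$ (or $k\mu$ at zero) and the death rate is $(k-1)\mu$. Hence

$$
C_1\le k\mu(k-1)^{-B}\quad\text{under }\pi_{\rm Bell}. \tag{3}
$$

Finally, $\mathrm{sp}(x)=\max_ix_i-\min_ix_i$ denotes the *spread* of $x$.

## 4 System with Three Links and Arbitrary Buffer Size

### 4.1 Description

For $s\in\{1,\dots,B+1\}$, the *threshold policy* $\pi_s$ performs a GHZ measurement as soon as all three links are nonempty. Otherwise it acts only at an overflow, where the sorted state is $(B+1,m,0)$ with $0\le m\le B$. If $m\ge s$, it performs a BSM on the two nonempty links. If $m<s$, it discards a qubit of the overflowing link.

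### 4.2 Numerical Results

For $B=2$, the balance equations give the following rates.

| Policy | $C_3/\mu$ | $C_2/\mu$ | $(C_3+C_2/4)/\mu$ |
|---|---|---|---|
| $\pi_3$ | $57/80$ | $0$ | $0.7125$ |
| $\pi_2$ | $37/55$ | $14/55$ | $0.7364$ |
| $\pi_1$ | $74/131$ | $70/131$ | $0.6985$ |

The $B=2$ policies of [1] use the same BSM probability $r_3$ at overflows with $m=1$ and $m=2$, so they do not include $\pi_2$. We show below that $\pi_2$ strictly outperforms all of them for the objective $C_3+C_2/4$.

### 4.3 Analysis

**Claim 1.** *Let $k=3$, $B\ge1$ and $0\le w\le1/2$. Some threshold policy maximizes $C_3+wC_2$ over $\mathcal R_B$.*

*Proof.* By (1), we must minimize $C_1+\rho C_2$, where $\rho=2-3w\ge1/2$. Modulo $\mathbf 1=(1,1,1)$, a GHZ measurement does nothing, a discard subtracts some $e_i$, and a BSM adds some $e_i$. Accordingly, put
$$c(v)=\sum_i\max(-v_i,\rho v_i),\qquad S=\{x\in\mathbb Z^3:\mathrm{sp}(x)\le B\}.$$
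The function $c$ is subadditive, and $S$ is a sublattice of $\mathbb Z^3$.

Let $\mathcal H$ be the set of submodular functions $h:S\to\mathbb R$ with $h(0)=0$ that are invariant under permutations and under adding $\mathbf 1$, and that satisfy $h(y)\le h(x)+c(x-y)$ for all $x,y\in S$. This is a nonempty compact convex set in a finite-dimensional space. For $h\in\mathcal H$ and $y\in\mathbb Z^3$, define
$$Ph(y)=\min_{x\in S}\,[h(x)+c(x-y)],\qquad Th(y)=\frac13\sum_iPh(y+e_i).$$

The function $Ph$ equals $h$ on $S$ and has both invariances. By subadditivity,
$$Ph(y)\le Ph(y')+c(y'-y)\quad\text{for all }y,y'\in\mathbb Z^3. \tag{4}$$
A convex function of $x_i-y_i$ is submodular in $(x_i,y_i)$, and partial minimization over a lattice preserves submodularity [10]. So $Ph$ is submodular. Therefore $h\mapsto(Th-Th(0))|_S$ maps $\mathcal H$ continuously into itself. By Brouwer's theorem, some $h\in\mathcal H$ satisfies $Th=h+\gamma$ on $S$ for a constant $\gamma$.

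Apply (2) to $f=Ph$, for which $\mathcal Af=3\gamma$ on $S$. By (4), a discard lowers $f$ by at most $1$ and a BSM lowers it by at most $\rho$. Hence every policy has $C_1+\rho C_2\ge3\mu\gamma$. Equality holds if all its discards and BSMs are *tight*, meaning that they lower $f$ by exactly these amounts.

Let $y=(B+1,m,0)$, and let $x$ attain the minimum defining $Ph(y)$. Since $x_1-x_3\le B$, we have $x_1<y_1$ or $x_3>y_3$. Using the same $x$ as a competitor, together with (4), gives $f(y)=1+f(y-e_1)$ in the first case and $f(y)=\rho+f(y+e_3)$ in the second.

For $m\ge1$, it follows that
$$f(y)=\min\{1+h(B,m,0),\ \rho+h(B,m-1,0)\}.$$
For $m=0$ the discard is always tight. Indeed, if $x_1\ge y_1$, then both $x_2>0$ and $x_3>0$, and so $f(y)=2\rho+f(y+e_2+e_3)\ge1+f(y-e_1)$.

Put $\Delta_m=h(B,m,0)-h(B,m-1,0)$. The BSM is tight exactly when $\Delta_m\ge\rho-1$, and the discard exactly when $\Delta_m\le\rho-1$. Submodularity and invariance give
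$$f(x+e_2)+f(x-e_2)=f(x+e_2)+f(x+e_1+e_3)\ge f(x)+f(x+\mathbf 1)=2f(x).$$
Thus $\Delta_m$ is nondecreasing in $m$, and some $\pi_s$ uses only tight operations. ∎

Now take $B=2$ and $w=1/4$. The table shows that neither $\pi_1$ nor $\pi_3$ is optimal, so $\Delta_1<\rho-1<\Delta_2$. Each $B=2$ policy of [1] meets both kinds of overflow at a positive rate and treats them alike. It therefore performs a non-tight operation at a positive rate, and is strictly worse than $\pi_2$.

## 5 System with Three Links and Large Buffers

### 5.1 Description

Let $\omega=e^{2\pi i/3}$ and $\delta=1+\omega=e^{i\pi/3}$. We represent a state by the complex number
$$\zeta(x)=x_1+\omega x_2+\omega^2x_3,$$
which GHZ measurements leave unchanged. Let $H$ be the closed regular hexagon with vertices $\delta^j$. Then $\mathrm{sp}(x)\le L$ if and only if $\zeta(x)/L\in H$. Permutations of the links act through $z\mapsto\omega z$ and $z\mapsto\bar z$. The state $(L,m,0)$ corresponds to the point $1+(m/L)\omega$ on the side $[1,\delta]$.

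For $n=3$ and $n=6$, let
$$F_n(\xi)=\frac1{c_n}\int_0^\xi(1-v^n)^{-2/n}\,dv,\qquad c_n=\int_0^1(1-v^n)^{-2/n}\,dv.$$
By the Schwarz–Christoffel formula [12], $F_n$ maps the closed unit disc homeomorphically onto the regular $n$-gon whose vertices are the $n$th roots of unity. It is conformal in the interior and fixes the vertices. It commutes with conjugation and with rotation by $2\pi/n$.

For $\lambda\in[-1,1]$, consider the Blaschke product
$$\beta_\lambda(\xi)=\xi\,\frac{\xi^3-\lambda}{1-\lambda\xi^3},$$
where $\beta_{-1}(\xi)=\xi$ and $\beta_1(\xi)=-\xi$. Define

$$
a(\lambda)=1-\int_0^1F_3(\beta_\lambda(r))\,F_6'(r)\,dr,\qquad\kappa=\frac3{a(1)}, \tag{5}
$$

$$
\Lambda(b)=\max\left\{0,\ \max_{-1\le\lambda\le1}\frac{3/2-a(-\lambda)\,b}{a(\lambda)}\right\},\qquad b\ge0. \tag{6}
$$

Each $\lambda$ has an associated relative threshold $\theta_\lambda\in[0,1]$, given in terms of a parameter $\varphi\in[0,\pi/3]$ by

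$$
\lambda=\frac{\sin(\pi/3-2\varphi)}{\sin(\pi/3+\varphi)},\qquad 1+\theta_\lambda\,\omega=F_6(e^{i\varphi}). \tag{7}
$$

The first equation is equivalent to $\frac{1+\lambda}{1-\lambda}=\tan(\frac\pi3-\frac\varphi2)/\tan\frac{3\varphi}2$. Hence $\lambda\mapsto\theta_\lambda$ is a decreasing homeomorphism of $[-1,1]$ onto $[0,1]$.

We use the scaled rates $b=BC_2/\mu$ and $d=BC_1/\mu$. All implied constants in this section are absolute.

### 5.2 Numerical Results

Expanding $F_3$ in (5) gives the alternating series
$$a(1)=1+\frac1{6c_3c_6}\sum_{j\ge0}\frac{(-1)^j(2/3)_j}{j!\,(3j+1)}\,\mathrm{Beta}\!\left(\frac j2+\frac13,\frac23\right)\approx1.2887,$$
where $(2/3)_j$ is the rising factorial. Thus $\kappa\approx2.328$.

Claim 5 below implies that $\mu/(\mu-C_3^*)$ grows like $a(1)B$. Solving the chain of $\pi_{B+1}$ for $B=1,2,3$ gives the values $11/5$, $80/23$ and $5293/1111$ for $\mu/(\mu-C_3)$. Their increments, $1.2783$ and $1.2859$, are already close to $a(1)$.

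A threshold at half the buffer gives $b=d=3/(4a(0))\approx0.90$ in the limit, by Claim 6. Time sharing between the two ends of the curve, at the same $b$, gives $d\approx1.43$. These numerical values are not used in the proofs.

### 5.3 Analysis

We first construct a potential on the hexagon. Write $\partial_u$ for the derivative in the direction $u\in\mathbb C$. Let
$$g_\lambda=F_3\circ\beta_\lambda\circ F_6^{-1},\qquad V_\lambda(z)=\tfrac12|z|^2-\operatorname{Re}\Phi_\lambda(z),$$
where $\Phi_\lambda''=g_\lambda$ and $\Phi_\lambda(0)=\Phi_\lambda'(0)=0$.

**Claim 2.** *For every $\lambda\in[-1,1]$, the function $V=V_\lambda$ is $C^2$ and convex on $H$, is invariant under permutations of the links, and has Hessian of norm at most $2$. Moreover:*

1. *$\partial_1V(1+\theta\omega)=a(\lambda)$ for $0\le\theta\le\theta_\lambda$, and $\partial_\delta V(1+\theta\omega)=a(-\lambda)$ for $\theta_\lambda\le\theta\le1$.*
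2. *$-a(-\lambda)\le\partial_{\omega^j}V\le a(\lambda)$ on $H$, for $j=0,1,2$.*
3. *The function $a$ is continuous and increasing, and $a(1)=2a(-1)>1$.*

*Proof.* The map $g=g_\lambda$ is continuous on $H$ and holomorphic inside. It takes values in the triangle with vertices $1,\omega,\omega^2$, so
$$|g|\le1,\qquad\operatorname{Re}g\ge-\tfrac12,\qquad\operatorname{Re}(\omega g)\ge-\tfrac12.$$
The identities $g(\omega z)=\omega g(z)$ and $g(\bar z)=\overline{g(z)}$ give the invariance of $V$. The Hessian is
$$\partial_u\partial_vV=\operatorname{Re}(u\bar v)-\operatorname{Re}(guv), \tag{8}$$
and its eigenvalues $1\pm|g|$ lie in $[0,2]$.

*Part 1.* We have $\nabla V(0)=0$. Integrating (8) along $[0,1]$ gives $\partial_1V(1)=1-\int_0^1g(t)\,dt=a(\lambda)$. For real $r$ we have $\beta_\lambda(r\delta)=\omega^2\beta_{-\lambda}(r)$, and therefore $\delta^2g_\lambda(t\delta)=g_{-\lambda}(t)$. Integrating along $[0,\delta]$ then gives $\partial_\delta V(\delta)=a(-\lambda)$.

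On the side $z=1+\theta\omega$, equation (8) yields
$$\frac{d}{d\theta}\,\partial_1V=-\tfrac12-\operatorname{Re}(\omega g)\le0,\qquad\frac{d}{d\theta}\,\partial_\delta V=\tfrac12+\operatorname{Re}g\ge0. \tag{9}$$
The first expression vanishes when $g\in[1,\omega]$, and the second when $g\in[\omega,\omega^2]$.

Write $z=F_6(e^{i\varphi})$ with $0\le\varphi\le\pi/3$. For $|\lambda|<1$ we have $\beta_\lambda(e^{i\varphi})=e^{i(\varphi+\psi)}$, where $\psi\in[0,\pi]$ and
$$\tan\frac\psi2=\frac{1+\lambda}{1-\lambda}\tan\frac{3\varphi}2.$$
The angle $\varphi+\psi$ increases from $0$ to $4\pi/3$. By (7), it equals $2\pi/3$ exactly at $\theta=\theta_\lambda$. So $g\in[1,\omega]$ for $\theta\le\theta_\lambda$, and $g\in[\omega,\omega^2]$ for $\theta\ge\theta_\lambda$. For $\lambda=-1$ the whole side maps into $[1,\omega]$, and for $\lambda=1$ it maps into $[\omega,\omega^2]$. This proves Part 1.

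*Part 2.* By (9), the bounds $\partial_1V\le a(\lambda)$ and $\partial_\delta V\le a(-\lambda)$ hold on all of $[1,\delta]$. By convexity, $\partial_1V$ does not decrease along a ray in direction $1$. Such a ray leaves $H$ through $[1,\delta]$ or its mirror image in the real axis. Hence $\partial_1V\le a(\lambda)$ on $H$.

Likewise, a ray in direction $\delta$ leaves through $[1,\delta]$ or its mirror image in the line $\mathbb R\delta$. Hence $\partial_\delta V\le a(-\lambda)$ on $H$. Since $\delta=-\omega^2$, invariance gives Part 2.

*Part 3.* For $0<r<1$, the value $\beta_\lambda(r)$ decreases continuously from $r$ to $-r$ as $\lambda$ increases. So $a$ is continuous and increasing, and $a(1)>1$. For $\lambda=-1$, Part 1 gives $\partial_1V(\delta)=a(-1)$. Exchanging links 1 and 2 gives $\partial_\omega V(\delta)=a(-1)$. Adding the two, $a(1)=\partial_\delta V(\delta)=2a(-1)$. ∎

In particular $a>1/2$, $\Lambda(0)=\kappa$, and $\Lambda(b)=0$ exactly when $b\ge\kappa$.

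We next transfer the potential to the queues. Call a policy *$L$-confined* if the spread is at most $L$ throughout, and at most $L-1$ once the operations of any instant are complete. Every policy is $(B+1)$-confined.

Call an $L$-confined policy *$\lambda$-aligned* if it satisfies three conditions:

- every discard and every BSM starts from a sorted state of the form $(L,m,0)+q\mathbf 1$;
- discards use the fullest link and occur only when $m/L\le\theta_\lambda$;
- BSMs use the two fullest links and occur only when $m/L\ge\theta_\lambda$.

**Claim 3.** *Let $L\ge2$ and $\eta_L=(13+12\ln L)/L$. For every $\lambda$, every $L$-confined policy satisfies*
$$a(\lambda)C_1+a(-\lambda)C_2\ge\frac{3\mu}{2L}-\eta_L(C_1+C_2).$$
*If the policy is $\lambda$-aligned, then also*
$$a(\lambda)C_1+a(-\lambda)C_2\le\frac{3\mu}{2L}+\eta_L(C_1+C_2).$$

*Proof.* Put $W(x)=L\,V_\lambda(\zeta(x)/L)$ for $\mathrm{sp}(x)\le L$.

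*Operations.* A GHZ measurement does not change $W$. By Claim 2(2), a discard lowers $W$ by at most $a(\lambda)$, and a BSM lowers it by at most $a(-\lambda)$.

For an aligned policy, a discard at $z=1+(m/L)\omega$ lowers $W$ by
$$\int_0^1\partial_1V(z-t/L)\,dt\ge a(\lambda)-1/L,$$
by Claim 2(1) and the Hessian bound. Similarly, each of its BSMs lowers $W$ by at least $a(-\lambda)-1/L$.

*Arrivals.* Let $\mathrm{sp}(x)=L-j$ with $j\ge1$, and let $z=\zeta(x)/L$. Taylor's formula and the identities $\sum_{l=0}^2\omega^l=\sum_{l=0}^2\omega^{2l}=0$ give
$$\mathcal AW(x)=\frac3{2L}-\frac1L\operatorname{Re}\sum_{l=0}^2\omega^{2l}\int_0^1(1-t)\big[g(z+t\omega^l/L)-g(z)\big]\,dt.$$
The disc of radius $R=\sqrt3\,j/(2L)$ about $z$ lies in $H$, and $|g|\le1$. Thus $|g(z+v)-g(z)|\le2|v|/R$ whenever $z+v\in H$. This is the Schwarz lemma for $|v|<R$, and is trivial otherwise. Consequently,
$$\Big|\mathcal AW(x)-\frac3{2L}\Big|\le\frac2{Lj}. \tag{10}$$

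*Time near the boundary.* For distinct links $i,l$ and an integer $p$, apply (2) to $f(x)=(x_i-x_l-p)^+$. Here $\mathcal Af$ is the indicator of $x_i-x_l=p$. A discard or BSM changes $f$ by at most $1$, and a GHZ measurement does not change it. So the upper long-run expected fraction of time with $x_i-x_l=p$ is at most $(C_1+C_2)/\mu$. Summing over ordered pairs, the fraction of time with any given spread is at most $6(C_1+C_2)/\mu$.

Now apply (2) to $W$ and sum (10) over $1\le j\le L$. Every limit point of $\mathbb ED_W(t)/t$ lies within $12(1+\ln L)(C_1+C_2)/L$ of $3\mu/(2L)$. Comparing this with the bounds on the operations proves both inequalities. ∎

**Claim 4 (limit shape).** *Let $k=3$, and put*
$$U_B(y)=\mu-\frac23y-\frac\mu{3B}\,\Lambda(By/\mu).$$
*There is an absolute constant $K$ such that, for all $B\ge2$ and with $\varepsilon_B=K\mu B^{-2}\log B$:*

1. *every $(C_3,C_2)\in\mathcal R_B$ satisfies $C_3\le U_B(C_2)+\varepsilon_B$;*
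2. *every nonnegative pair with $C_3\le U_B(C_2)-\varepsilon_B$ belongs to $\mathcal R_B$.*

*Proof.* By enlarging $K$, we may assume that $B$ is large. Write $\epsilon=B^{-1}\log B$. By (1), we have $C_3=\mu-\frac23C_2-\frac{\mu}{3B}d$, so the task is to compare $d$ with $\Lambda(b)$.

*Part 1.* If $b\ge\kappa$ or $d\ge\kappa$, then $d\ge\Lambda(b)$. Otherwise, Claim 3 with $L=B+1$ gives $a(\lambda)d+a(-\lambda)b\ge3/2-O(\epsilon)$ for all $\lambda$. Hence $d\ge\Lambda(b)-O(\epsilon)$.

*Part 2.* Consider a $\lambda$-aligned policy with $L=B+O(\log B)$. Since $a>1/2$, Claim 3 gives first $b+d=O(1)$, and then
$$a(\lambda)d+a(-\lambda)b\le3/2+O(\epsilon). \tag{11}$$
This implies $d\le\Lambda(b)+O(\epsilon)$. Inequality (11) also passes to mixtures of policies that satisfy it for the same $\lambda$.

For $1\le s\le B$, both $\pi_s$ and $\pi_{s+1}$ are aligned with $L=B+1$ and $\theta_\lambda=s/L$. So all their mixtures have $d\le\Lambda(b)+O(\epsilon)$. In addition, $\pi_1$ is aligned with $\lambda=1$.

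The policy $\pi_1$ still discards at $(B+1,0,0)$. To suppress these discards, we keep a small reserve of complete triples. Let $n=\lceil2\log_2B\rceil$ and $L=B-n+1$. After each arrival, the policy $\pi_0$ acts as follows.

- While the spread equals $L$, it performs a BSM on two fullest links if at least two links are nonempty, and discards a qubit otherwise.
- If every link then holds more than $n$ qubits, it performs a GHZ measurement.

An arrival that raises the spread to $L$ produces a sorted state $(L,m,0)+q\mathbf 1$ with $m<L$. The spread returns to $L-1$ after one BSM if $m\ge1$, after two BSMs if $m=0<q$, and after one discard if $m=q=0$. Between arrivals the minimum is at most $n$, so the maximum is at most $n+L-1=B$. Thus $\pi_0$ is a valid $L$-confined policy. It is aligned with $\lambda=1$, so its mixtures with $\pi_1$ satisfy (11).

To bound the discard rate of $\pi_0$, let
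$$f(x)=\sum_i2^{-u_i(x)},\qquad u_i(x)=L+x_1+x_2+x_3-2x_i.$$
An arrival on link $i$ doubles the $i$th term, and an arrival on either other link halves it. Hence $\mathcal Af=0$. The operations of $\pi_0$ have the following effects.

- A discard starts from $(L,0,0)$ and lowers $f$ by $\frac12-2^{1-2L}\ge\frac14$.
- A BSM changes only the term of the unused link, and leaves its $u_i$ at least $2L-1$. It raises $f$ by at most $2^{-L}$.
- A GHZ measurement leaves every $u_i\ge n$. It raises $f$ by at most $3\cdot2^{-n}$.

By (2), $C_1/4\le2^{-L}C_2+3\cdot2^{-n}C_3=O(\mu/B^2)$. So $d=O(1/B)$ under $\pi_0$. By (3), the same holds for all mixtures of $\pi_0$ and $\pi_{\rm Bell}$.

The polygonal path through the rates of $\pi_{B+1},\dots,\pi_1,\pi_0,\pi_{\rm Bell}$ therefore lies in $\mathcal R_B$ and satisfies $d\le\Lambda(b)+O(\epsilon)$ throughout. Along it, $C_2$ takes every value from $0$ to $\frac32\mu(1-2^{-B})$. For these values, Part 2 follows by decreasing $C_3$. For larger $C_2$ we have $U_B(C_2)\le\mu2^{-B}<\varepsilon_B$, and there is nothing to prove. ∎

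**Claim 5.** *For $k=3$,*
$$C_3^*=\mu\Big(1-\frac\kappa{3B}\Big)+O\Big(\frac{\mu\log B}{B^2}\Big),\qquad G_B=\frac{\kappa\mu}{2B}+O\Big(\frac{\mu\log B}{B^2}\Big).$$

*Proof.* The first formula is Claim 4 at $C_2=0$. By (1) and (3), $C_2^*=\frac32\mu-O(\mu2^{-B})$. Substituting both estimates and using (1), we find that for every policy
$$C_2-C_2^*\Big(1-\frac{C_3}{C_3^*}\Big)=-\frac{C_1}2+\frac{\kappa C_3}{2B}+O\Big(\frac{\mu\log B}{B^2}\Big).$$
The upper bound on $G_B$ follows from $C_1\ge0$ and $C_3\le\mu$. The policy $\pi_0$ gives the lower bound, since it has $C_1=O(\mu/B^2)$ and $C_3=\mu-O(\mu/B)$. ∎

It remains to describe the curve and to locate each threshold policy on it.

**Claim 6.** *On $[0,\kappa]$, the function $\Lambda$ is strictly convex and its graph is symmetric under $b\leftrightarrow d$. If $B\to\infty$ and $s/B\to\theta_\lambda$ with $|\lambda|<1$, then the scaled rates of $\pi_s$ converge to the point*
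$$(b,d)=\frac32\cdot\frac{\big(a'(\lambda),\ a'(-\lambda)\big)}{a(\lambda)a'(-\lambda)+a(-\lambda)a'(\lambda)} \tag{12}$$
*of this graph. For $\lambda=1$ and $\lambda=-1$, the limits are $(\kappa,0)$ and $(0,\kappa)$ respectively.*

*Proof.* Differentiating (5) gives
$$a'(\lambda)=\frac1{c_3c_6}\int_0^1\frac{r\,(1-r^6)^{2/3}}{(1-\beta_\lambda(r)^3)^{2/3}\,(1-\lambda r^3)^2}\,dr>0.$$
Since $|\beta_\lambda(r)|\le r$, the integrand is uniformly bounded when $\lambda$ stays away from $1$. So $a$ is $C^1$ on $[-1,1)$. At $\lambda=1$ the integrand has order $(1-r)^{-4/3}$ near $r=1$. By Fatou's lemma, $a'(\lambda)\to\infty$ as $\lambda\to1$.

The epigraph of $\Lambda$ is
$$\mathcal K=\{(b,d)\in[0,\infty)^2:\ a(\lambda)d+a(-\lambda)b\ge3/2\text{ for all }\lambda\},$$
which is symmetric under $b\leftrightarrow d$. Let $\ell_\lambda$ be the line on which the constraint indexed by $\lambda$ is an equality. At any point of $\mathcal K\cap\ell_\lambda$, the function $t\mapsto a(t)d+a(-t)b$ is minimized at $t=\lambda$.

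For $|\lambda|<1$ this forces $a'(\lambda)d=a'(-\lambda)b$, which gives (12). For $\lambda=1$ it gives $d\,[a(1)-a(t)]\le b\,[a(-t)-a(-1)]$ for all $t<1$. Dividing by $1-t$ and letting $t\to1$ forces $d=0$, and then $b=\kappa$. The case $\lambda=-1$ is symmetric. So each $\ell_\lambda$ meets $\mathcal K$ in at most one point.

By (6), every point of the graph over $[0,\kappa]$ lies on some $\ell_\lambda$. If the graph contained a segment, the supporting line through its midpoint would contain the whole segment. This is impossible, so $\Lambda$ is strictly convex there.

Finally, the scaled rates of $\pi_s$ are bounded. By Claim 4(1), inequality (11) and the continuity of $a$, each of their limit points lies in $\mathcal K\cap\ell_\lambda$. They therefore converge to the stated point. ∎

## 6 System with Four or More Links

A fourth user gives the queues a restoring drift, and the $1/B$ correction disappears.

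**Claim 7.** *Fix $k\ge4$, and let $\nu>1$ solve $\nu^2+\nu+1=k$. Then $k\mu-2C_2^*$, $k\mu-3C_3^*$ and $G_B$ are all $O(\mu\nu^{-B})$, with constants depending on $k$.*

*Proof.* For $C_2^*$, use (3) and $\nu<k-1$. For $C_3^*$, let the switch perform a GHZ measurement as soon as three links are nonempty, and discard at overflow. Put
$$f(x)=\sum_i\nu^{u_i(x)},\qquad u_i(x)=3x_i-\sum_lx_l.$$
Then $\mathcal Af=\big(\nu^2+(k-1)/\nu-k\big)f=0$.

A GHZ measurement changes only the terms of empty links, for which $u_i\le0$. So it raises $f$ by at most $k$.

At an overflow of link $i$, at most one other link $l$ is nonempty, and we have $u_i\ge B+2$ and $u_l\le B-1$. The discard lowers $u_i$ by $2$ and raises every other exponent by $1$. It therefore lowers $f$ by at least $(\nu^2+\nu^{-1}-2)\nu^B-k$, and the coefficient of $\nu^B$ is positive.

Now (2) gives $C_1=O(\mu\nu^{-B})$, which proves the estimate for $C_3^*$. The bound on $G_B$ follows from these two estimates and $2C_2+3C_3\le k\mu$. ∎

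## 7 Conclusion

For an ideal switch with three identical links, we determined the bipartite-tripartite capacity region over all policies up to an error of order $B^{-2}\log B$. The correction to the infinite-memory triangle is an explicit strictly convex curve. It is traced by policies that compare the second-longest queue with a threshold. The gain over TDM decays like $1/B$ for three users and at least exponentially fast for four or more.

Several questions remain open. Claim 1 does not identify the exactly optimal policy for $w>1/2$, and we do not know whether the logarithm in Claim 4 is necessary. Unequal link rates or decoherence would add a drift to the motion in the hexagon, and our construction does not cover these cases.
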